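# The Price of Not Reweighting in Deep Least Squares under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Known upper bounds suggest that deep least squares benefits from density-ratio reweighting under covariate shift. They leave open whether a better architecture or a better analysis would remove the benefit. We show that it cannot be removed, and we determine its size. Suppose that the regression function is $\beta$-Hölder, the density ratio is at most $\Lambda$, and the covariates have dimension $d$ smaller than the ambient dimension. Consider any hypothesis class that is chosen without seeing the data and is closed under rescaling an input and under clipped affine maps of the output. Networks of any width, depth and activation qualify if their first- and last-layer weights and their output truncation levels are free. For every such class and every choice of minimizer, unweighted least squares has worst-case target risk at least of order
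$$\min\Big\{1,\ \Lambda^{\frac{2\beta+2d}{2\beta+d}}\big/n\Big\}^{\frac{2\beta}{2\beta+d}},$$
the hard designs being finitely supported. A ReLU network of random size attains this rate up to logarithms, whereas reweighting attains $(\Lambda/n)^{2\beta/(2\beta+d)}$. We also find the exact exponents under a moment bound on the ratio. With a finite second moment, reweighting improves the exponent of $n$ if and only if $\beta>d/2$. For standard truncated ReLU classes in full dimension, of width at least $3d$, a separation holds at all but an explicitly bounded number of depths.

**Keywords:** Nonparametric regression, covariate shift, importance weighting, least squares, lower bounds.

## 1 Introduction

Under covariate shift, a predictor is trained with one covariate distribution and evaluated with another, while the regression function stays the same. The classical correction multiplies each training loss by the ratio of the target density to the source density (Shimodaira, 2000; Cortes et al., 2010). This correction is costly, because the ratio has to be learned from additional data. It is also not always needed. When the ratio is bounded, unweighted kernel ridge regression is already nearly minimax optimal (Ma et al., 2023).

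For deep neural networks (DNNs), the standard estimator minimizes the squared loss over an architecture that is chosen in advance (Schmidt-Hieber, 2020; Kohler and Langer, 2021; Jiao et al., 2023). Duan et al. studied this estimator under covariate shift. Write $a=2\beta/(2\beta+d)$. For a ratio bounded by $\Lambda$, they obtained the rate $\Lambda n^{-a}$ without weights and the rate $(\Lambda/n)^a$ with weights, and they proposed a pre-training stage that learns the weights. Guarantees for other losses, dependent data, several sources and target-aware objectives have been given by Feng et al. (2024), Kengne and Mossa Ockegna (2026), Xu et al. (2026) and Yamamoto and Wainwright (2026).

The case for reweighting in Duan et al. rests on a comparison of two upper bounds. To prove an actual advantage, one needs a lower bound for the unweighted estimator that survives every choice of architecture. Minimax arguments cannot provide it, since other estimators that ignore the target do achieve the weighted rate in related models (Ma et al., 2023; Amortila et al., 2024). A direct calculation is not available either, since the minimizers of the training loss over a deep network are unknown. To our knowledge, no such lower bound has been established.

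### 1.1 Contributions

We prove this lower bound without describing any minimizer. Suppose that least squares predicts well on a rare group while a frequent group competes for its capacity. The class can then fit the labels of the rare group at almost no cost to the frequent one. Clipping the output and rescaling an input turn these labels into additional labels of the frequent group, and the step can be repeated. Eventually the class memorizes so many random labels that it overfits on a different problem. This gives the following results.

(i) When the covariates have dimension $d$ below the ambient dimension, we determine, up to logarithms, the best worst-case risk of unweighted least squares over all *admissible* classes (Definition 3), which may be drawn at random. For a bounded ratio, the effective sample size is $n/\Lambda^{2-a}$, in place of $n/\Lambda$ with weights.

(ii) In the same setting we find the exact exponents for every moment condition on the ratio. We also show that truncating the ratio is rate-optimal among all nondecreasing transformations of it.

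(iii) In full dimension $d\ge2$, every admissible class loses a power of $n$ when $\Lambda=n^\gamma$ with $1/d\le\gamma<1$. For the standard truncated ReLU classes of any given width $W\ge 3d$, at most $3\Gamma$ depths avoid a loss of order $\Gamma^a$, for each $1\le\Gamma\le\min\{\Lambda^{1-a},n/\Lambda\}$.

The lower bounds concern classes that depend neither on the data nor on the unknown distributions. They do not cover penalized estimators or architectures selected by validation.

### 1.2 Main Results

Table 1 lists the two cases treated by Duan et al. Rates are capped at one and logarithmic factors are omitted. In the last two rows, the upper and lower bounds match.

Table 1: Worst-case target risk of least squares. The ambient dimension is $D$.

| Estimator | Ratio at most $\Lambda$ | Fixed second moment | Reference |
|---|---|---|---|
| Unweighted, earlier upper bound ($d=D$) | $\Lambda n^{-a}$ | $n^{-\frac{\beta}{2\beta+d}}$ | Duan et al. |
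| Unweighted, best random admissible class ($d<D$) | $\Lambda^{a(2-a)}n^{-a}$ | $n^{-\min\{\frac{2\beta}{4\beta+d},\frac{2\beta+d}{4\beta+4d}\}}$ | Theorems 6 and 7 |
| Weighted, best admissible class and weight profile ($d\le D$) | $\Lambda^{a}n^{-a}$ | $n^{-\frac{2\beta}{4\beta+d}}$ | Theorem 12 |

### 1.3 Preliminaries and Notations

**Notations** Let $\mathcal X=[0,1]^D$. Distances between points are taken in the maximum norm, and $\mathbf 1$ is the vector of ones. For $s\le s'$, put $[y]_s^{s'}=\max\{s,\min\{y,s'\}\}$ and $T_\epsilon y=[y]_{-\epsilon}^{\epsilon}$. For a class $\mathcal F$, let $\mathcal F^\epsilon$ denote the set of its members that are bounded by $\epsilon$ on $\mathcal X$. The positive constants $c,C,n_0$ depend only on the parameters $\beta,d,D,q,\sigma$ of Section 4.

**Definition 1 (Hölder norm)** *For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the norm $\|f\|_{\mathcal H^\beta}$ is the largest supremum norm on $\mathcal X$ of a partial derivative of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of a partial derivative of order $\ell$.*

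**Definition 2 (ReLU DNNs)** *Let $\phi(y)=\max\{y,0\}$. The class $\mathcal N(W,L)$ consists of the real-valued functions on $\mathbb R^D$ computed by networks with activation $\phi$, at most $L$ hidden layers of width at most $W$, and arbitrary real weights.*

### 1.4 Organization

Section 2 discusses related work, and Section 3 defines the estimators and hypothesis classes. Section 4 states the results, and Section 5 concludes. Appendix A collects auxiliary facts. Appendices B and C contain the proofs for unweighted and reweighted estimators.

## 2 Related Topics

### 2.1 Failure of Least Squares under Shift

The closest results are two lower bounds for specially constructed classes. Ma et al. (2023, Theorem 3) exhibit a kernel class on whose unit ball constrained least squares is suboptimal. Amortila et al. (2024) exhibit a class of two functions on which least squares multiplies the approximation error by $\Lambda$. In both, the class is part of the counterexample. Here the statistician chooses the class first, knowing $n$, $\Lambda$ and $\beta$.

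### 2.2 Transfer without Reweighting

Local averaging methods have sharp guarantees under several measures of overlap (Kpotufe and Martinet, 2021; Pathak et al., 2022). Least squares over univariate Lipschitz functions is locally optimal (Schmidt-Hieber and Zamolodtchikov, 2024). These results are compatible with ours. A Lipschitz ball is not invariant under rescaling, so it cannot move its capacity from one region to another as a network can.

### 2.3 Correcting a Network by Enlarging It

Our upper bound for unweighted least squares combines two earlier ideas. Błasiok et al. (2023) observed that, at most sizes, a loss-minimizing network cannot be improved much by appending a small correction. Amortila et al. (2024) isolate the region where a fit is far from a uniform approximation of the truth. We use such a region to define the correction, and we apply the argument of Błasiok et al. to the empirical loss at every accuracy level.

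## 3 Problem Formulation

We observe $n$ independent copies $(X_t,Y_t)$ of
$$Y=f_0(X)+\xi,\qquad X\sim P_X,$$
where $\xi$ is independent of $X$. The target distribution $Q_X$ has density ratio $\varrho=dQ_X/dP_X$. A *problem* is a triple $(P_X,Q_X,f_0)$, and the risk of an estimator $\widehat f$ is $\mathbb E\|\widehat f-f_0\|^2_{L^2(Q_X)}$.

### 3.1 Unweighted and Reweighted Estimators

A *weight profile* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)=1$. A *least-squares estimator* over $\mathcal F$ is a measurable choice of $\widehat f\in\mathcal F$ such that
$$\sum_{t=1}^n\omega(\varrho(X_t))(Y_t-\widehat f(X_t))^2\le\inf_{f\in\mathcal F}\sum_{t=1}^n\omega(\varrho(X_t))(Y_t-f(X_t))^2+1.\tag{1}$$
The additive slack avoids questions of existence, and exact minimizers are included. The estimator is *unweighted* when $\omega\equiv1$. Exact, truncated and flattened importance weights correspond to $\omega(z)=z$, $\min\{z,\tau\}$ and $z^\gamma$.

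The class and the profile may depend on $n$ and on the parameters of Section 4, but not on the problem or the sample. The choice among the solutions of (1) may depend on both. We also allow a *random class*, drawn from a countable family independently of the sample. Expectations then include this draw.

### 3.2 Hypothesis Classes

**Definition 3 (Admissible class)** *A nonempty class $\mathcal F$ of functions from $\mathbb R^D$ to $[-1,1]$ is admissible if the following hold for every $f\in\mathcal F$.*

*(A1) For every $\lambda\ge1$, the function $x\mapsto f(x_1,\dots,x_{D-1},\lambda x_D)$ belongs to $\mathcal F$.*

*(A2) For all $\alpha\ge0$, $\gamma\in\mathbb R$ and $-1\le s\le s'\le1$, the function $[\alpha f+\gamma]_s^{s'}$ belongs to $\mathcal F$.*

**Remark 4** *Let $\mathcal G$ be closed under rescaling the last input and under nondecreasing affine maps of the output. A composition of two clippings is a clipping, so $\{[\psi]_s^{s'}:\psi\in\mathcal G,\ -1\le s\le s'\le1\}$ is admissible. One may take $\mathcal G=\mathcal N(W,L)$, or networks with any sparsity pattern and activation whose first- and last-layer weights and output bias are free. Polynomials of a given degree and regression trees with a given number of leaves also qualify. The only departure from the usual truncated class is that the two truncation levels are trained.*

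Our upper bounds use the following classes. Let $\mathcal N_0=\mathcal N(W_0,\lceil C_0\log n\rceil)$, where $W_0$ and $C_0$ are large constants depending on $\beta$ and $D$.

**Definition 5 (Max-min networks)** *A formula of size $S$ is a binary tree with $S$ leaves, each carrying a member of $\mathcal N_0$, whose internal nodes compute a maximum or a minimum. The class $\mathcal M_S$ consists of the functions $[F]_s^{s'}$, where $F$ is a formula of size at most $S$ and $-1\le s\le s'\le1$.*

Maxima and minima are computed exactly by ReLU units. Thus $\mathcal M_S$ is a class of sparse ReLU networks, and it is admissible by Remark 4.

## 4 Convergence Rates Analysis

This section answers the following question.

> *If the architecture is chosen as well as possible, how much does least squares lose by not reweighting?*

**Assumption 1 (Noise and smoothness)** *The noise is $N(0,\sigma^2)$ with $\sigma>0$, and $\|f_0\|_{\mathcal H^\beta}\le1$.*

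**Assumption 2 (Size of the shift)** *For given $q\in(1,\infty]$ and $\Lambda\ge2$, we have $\|\varrho\|_{L^q(P_X)}\le\Lambda^\theta$, where $\theta=1-1/q$.*

**Assumption 3 (Dimension of the covariates)** *For a given integer $1\le d\le D$ and every $r\in(0,1]$, the support of $P_X$ is covered by at most $2^{d+1}r^{-d}$ cubes of side $r$.*

For $q=\infty$, Assumption 2 says that $\varrho\le\Lambda$. For $q=2$, it says that the second moment of $\varrho$ is at most $\Lambda$. Assumption 3 is a Minkowski dimension condition, as in Nakada and Imaizumi (2020), and it always holds when $d=D$.

Let $\mathcal R(\widehat f)$ be the supremum of the risk over all problems that satisfy Assumptions 1–3. With $a=2\beta/(2\beta+d)$, define the exponents $\kappa_{\rm u}\le\kappa_{\rm w}$ by
$$\frac1{\kappa_{\rm u}}=\frac1\theta+\frac{1-a}{\min\{a,\theta\}},\qquad\frac1{\kappa_{\rm w}}=\frac1\theta+\frac{1-a}{a}.\tag{2}$$
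Equivalently, $\kappa_{\rm w}=2\beta\theta/(2\beta+\theta d)$ and $\kappa_{\rm u}=\min\{\kappa_{\rm w},\theta/(2-a)\}$. Both equal $a$ when $q=\infty$. Throughout, $n\ge n_0$.

### 4.1 Unweighted Estimators

#### 4.1.1 The exact rate

**Theorem 6 (Lower bound for every admissible class)** *Let $d<D$. Every unweighted least-squares estimator over a fixed or random admissible class satisfies*
$$\mathcal R(\widehat f)\ge c\,\min\Big\{1,\frac{\Lambda^{2-a}}{n}\Big\}^{\kappa_{\rm u}}.$$

The constant $c$ does not depend on the class, and no bound on the complexity of the class is assumed.

**Theorem 7 (Matching upper bound)** *Let $d\le D$. There is an integer $S_0$, depending only on $n,\Lambda,\beta,d,q$, with the following property. If $S$ is uniform on $\{S_0,\dots,2S_0-1\}$, then every unweighted least-squares estimator over $\mathcal M_S$ satisfies*
$$\mathcal R(\widehat f)\le C\log^5(n)\,\min\Big\{1,\frac{\Lambda^{2-a}}{n}\Big\}^{\kappa_{\rm u}}.$$

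**Remark 8** *The hard problems in Theorem 6 have finitely supported designs. Their density ratio takes two values, both at least $1/2$, on two sets at distance at least $1/4$. The failure therefore occurs already when the shift only changes the proportions of two well-separated groups. Theorem 7 uses a random size, and we do not know whether a deterministic admissible class attains the same rate.*

#### 4.1.2 Full-dimensional designs

We now take $d=D$, as Duan et al. do.

**Corollary 9** *Let $d=D\ge2$, $q=\infty$ and $\Lambda=n^\gamma$ with $1/d\le\gamma<1$. There is $\zeta=\zeta(\beta,d,\gamma)>0$ such that, for large $n$, every unweighted least-squares estimator over a fixed or random admissible class satisfies $\mathcal R(\widehat f)\ge c\,n^\zeta(\Lambda/n)^a$.*

The next theorem applies to the standard classes, whose truncation level is not trained.

**Theorem 10 (Standard ReLU classes)** *Let $d=D$, $W\ge3d$ and $1\le\Gamma\le\min\{\Lambda^{1-a},n/\Lambda\}$. For $L\ge1$, put $\mathcal F_{W,L}=\{T_1\psi:\psi\in\mathcal N(W,L)\}$.*

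*(i) For all but at most $3\Gamma$ depths $L$, every unweighted least-squares estimator over $\mathcal F_{W,L}$ satisfies $\mathcal R(\widehat f)\ge c\,(\Gamma\Lambda/n)^{\kappa_{\rm w}}$.*

*(ii) Suppose instead that $\xi=0$. For all but at most $3\Gamma+1$ depths $L$, there are a problem with absolutely continuous $P_X,Q_X$, satisfying the other assumptions, and an unweighted least-squares estimator over $\mathcal F_{W,L}$ whose risk on it is at least $c\,(\Gamma\Lambda/n)^{\kappa_{\rm w}}$.*

**Remark 11** *Part (ii) uses absolutely continuous designs and sub-Gaussian noise, as the rate theorems of Duan et al. do. Their guarantee for the reweighted estimator holds for every minimizer and, at a fixed large width, over a range of depths that grows polynomially in $n/\Lambda$. By part (ii), an unweighted guarantee within a constant factor of $(\Lambda/n)^a$ can hold at only boundedly many depths once $\Lambda$ and $n/\Lambda$ are large. Theorem 10 says nothing about any one prescribed depth.*

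### 4.2 Reweighted Estimators

**Theorem 12 (Exact rate with weights)** *Let $d\le D$. For every weight profile, every least-squares estimator over a fixed or random class with property (A2) satisfies*
$$\mathcal R(\widehat f)\ge c\,\min\{1,\Lambda/n\}^{\kappa_{\rm w}}.$$
*Conversely, there are deterministic $S_0$ and $\tau\ge1$ such that every least-squares estimator over $\mathcal M_{S_0}$ with $\omega(z)=\min\{z,\tau\}$ satisfies*
$$\mathcal R(\widehat f)\le C\log^4(n)\min\{1,\Lambda/n\}^{\kappa_{\rm w}}.$$

For $q=\infty$ and $q=2$, these upper rates are those of Theorem 16 and Corollary 21 of Duan et al. The lower bound shows that no other admissible class or weight profile improves them.

**Remark 13 (The value of reweighting)** *Let $d<D$. Up to logarithms, Theorems 6, 7 and 12 give the following comparison.*

- *If $q\ge1+2\beta/d$, omitting the weights has exactly the effect of replacing $\Lambda$ by $\Lambda^{2-a}$. For a bounded ratio with $\Lambda^{2-a}\le n$, the risk is multiplied by $\Lambda^{a(1-a)}$.*
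- *If $q<1+2\beta/d$, omitting the weights also lowers the exponent of $n$. For $q=2$, this is the regime $\beta>d/2$.*
- *If $\Lambda=n^\gamma$ with $(2\beta+d)/(2\beta+2d)\le\gamma<1$, no unweighted least-squares estimator over admissible classes is uniformly consistent, while the reweighted estimator converges at a polynomial rate.*

## 5 Conclusion

Least squares over a class that can move its capacity faces two opposing risks under covariate shift. A small class spends its capacity on the frequent group, and a large class fits noise in the rare group. When the covariates have a lower dimension than the ambient space, no admissible class avoids both, and the best compromise replaces $\Lambda$ by $\Lambda^{2-a}$. Two questions remain open: whether this exact rate holds for every admissible class in full dimension, and whether a data-driven choice of architecture removes the loss.

## Appendix A. Supplementary Definitions and Lemmas

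**Bumps.** Fix a smooth function $\varphi$ that equals one on $[-1/4,1/4]^D$ and is supported in $(-1/2,1/2)^D$. Consider a function $\alpha\varphi((x-z)/r)$ with $r\le1$ and $|\alpha|\le c_0r^\beta$. Its Hölder norm is at most $Cc_0$. A sum of such functions with disjoint supports has norm at most $2Cc_0$, because each difference of values involves at most two summands. We fix $c_0\le1$ so that this bound is at most one.

**Targets.** Given $P_X$ and a set $A$ with $P_X(A)=v$, put
$$\pi(v)=(1-2^{-\theta})\min\{1,\Lambda v\}^\theta,\qquad Q_X=(1-\pi(v))P_X+\pi(v)P_X(\cdot\mid A).\tag{3}$$
Since $\Lambda\ge2$, we have $\|\varrho\|_{L^q(P_X)}\le1+\pi(v)v^{-\theta}\le\Lambda^\theta$, so Assumption 2 holds. Moreover, $\varrho\ge1$ on $A$, and $1/2\le\varrho\le1$ off $A$.

**Noise.** For a set $\mathcal T$ of observations chosen independently of the noise, let
$$\Xi(\mathcal T)=\sup_u\sum_{t\in\mathcal T}\big(2\xi_tu(X_t)-u(X_t)^2\big),$$
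where $u$ ranges over all functions. Suppose that the covariates in $\mathcal T$ take at most $N$ values. Maximizing separately at each value gives the first inequality below, and applying the definition to $\pm\lambda u$ gives the second:
$$\mathbb E\,\Xi(\mathcal T)\le N\sigma^2,\qquad\Big|\sum_{t\in\mathcal T}2\xi_tu(X_t)\Big|\le\frac{\Xi(\mathcal T)}\lambda+\lambda\sum_{t\in\mathcal T}u(X_t)^2\quad(\lambda>0).\tag{4}$$

**Lemma 14 (Entropy)** *On any $2n$ points, $\mathcal M_S$ has a uniform cover of radius $1/n$ whose log-cardinality is at most $CS\log^4n$.*

**Proof of Lemma 14** The pseudo-dimension of $\mathcal N(W,L)$ is $O(W^2L^2\log(WL))$ (Bartlett et al., 2019, Theorem 7). Hence that of $T_1\mathcal N_0$ is at most $C\log^3n$. A $[-1,1]$-valued class of pseudo-dimension $N\ge1$ has, on $2n$ points, a cover of radius $1/n$ and log-cardinality $O(N\log n)$ (Anthony and Bartlett, 1999, Theorem 12.2).

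Clipping commutes with maxima and minima. Thus $[F]_s^{s'}$ is a $1$-Lipschitz function, in the maximum norm, of $s$, $s'$ and the truncated leaves. There are at most $8^S$ trees with at most $S$ leaves and labeled internal nodes. Covering each leaf and the two levels proves the claim. ■

**Lemma 15 (Approximation)** *There is $C_1\ge1$ such that, under Assumptions 1 and 3, for every $\eta\in[1/n,1]$ some formula $g$ of size at most $C_1\eta^{-d/\beta}$ satisfies $|g-f_0|\le\eta$ on the support of $P_X$.*

**Proof of Lemma 15** Let $r=c\eta^{1/\beta}$. By Assumption 3, there are at most $2^{d+1}r^{-d}$ points $x_i$ in the support such that every point of the support is within $r$ of one of them. If $c$ is small, the Taylor polynomial of $f_0$ at $x_i$ of degree $\lceil\beta\rceil-1$ is within $\eta/2$ of $f_0$ at all points of $\mathcal X$ within distance $2r$ of $x_i$.

For integers $\ell,L\ge1$, a monomial of degree at most $\ell$ is approximated on $\mathcal X$ within $9\ell\,2^{-7\ell L}$ by a network of width $\ell+17$ and depth $7\ell^2L$ (Lu et al., 2021, Proposition 4.1). The Taylor polynomial has bounded coefficients, so it is within $1/(2n)$ of some $p_i\in\mathcal N_0$. Put
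$$g(x)=\max_i\min\big\{p_i(x),\ 3-2\|x-x_i\|_\infty/r\big\}.$$
The second entry is a minimum of $2D$ affine functions, so the size is as claimed.

Let $x$ be in the support. A term with $\|x-x_i\|_\infty\le2r$ is at most $f_0(x)+\eta$. Every other term is at most $-1\le f_0(x)$. A term with $\|x-x_i\|_\infty\le r$ is at least $f_0(x)-\eta$. ■

The next lemma is a standard offset inequality (Liang et al., 2015).

**Lemma 16** *Let $\mathcal U$ be a separable class of functions bounded by $2$ on the support of $P_X$. Suppose that on any $2n$ points of the support it has a uniform cover of radius $1/n$ and log-cardinality at most $\mathcal E\ge1$. Given the covariates, let $\zeta_t$ be independent centered Gaussian variables of variance at most $\sigma^2$. Then*
$$\mathbb E\sup_{u\in\mathcal U}\Big\{\frac14\|u\|^2_{L^2(P_X)}-\frac1n\sum_{t=1}^n\big(u(X_t)^2-2\zeta_tu(X_t)\big)\Big\}\le\frac{C\mathcal E}n.$$

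**Proof of Lemma 16** Write $u_t=u(X_t)$, and let $u_t'$ be the values on an independent sample. Split the empirical quadratic term in half and symmetrize with independent signs $\varepsilon_t$. The left side is then at most $n^{-1}\mathbb E(\frac14\sup_uA_u+\sup_uB_u)$, where
$$A_u=\sum_t\Big(\tfrac32\varepsilon_t(u_t'^2-u_t^2)-\tfrac12(u_t'^2+u_t^2)\Big),\qquad B_u=\sum_t\big(2\zeta_tu_t-\tfrac12u_t^2\big).$$
Condition on both samples. Passing to a cover changes the expected suprema by $O(1)$. Since $(u_t'^2-u_t^2)^2\le4(u_t'^2+u_t^2)$, Hoeffding's lemma gives $\mathbb Ee^{A_u/9}\le1$. Also $\mathbb Ee^{B_u/(4\sigma^2)}\le1$. By Jensen's inequality, the expected maxima over the cover are at most $9\mathcal E$ and $4\sigma^2\mathcal E$. ■

## Appendix B. Error Analysis for Unweighted Estimators

### B.1 Growth of Capacity

For positive integers $R$ and $K$, put
$$J=R^d,\quad k=K^d,\quad M=Jk,\quad h=\frac1{8RK},\quad H=\frac1{4K},\quad\epsilon=\frac{c_0h^\beta}2,\quad\delta=c_0H^\beta.$$
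Then $2\epsilon\le\delta\le1$. The variables $y_1,\dots,y_M$ are uniform signs, independent of each other and of everything else.

**Definition 17 (Layout)** *Let $\mathcal F_0,\dots,\mathcal F_J$ be classes that contain the zero function. A layout consists of an anchor $x_0$, frequent points $x_1^j,\dots,x_{jk}^j$ for each stage $0\le j\le J$, and rare points $z_1^j,\dots,z_k^j$ for each stage $j<J$. All lie in $\mathcal X$ and satisfy the following conditions.*

*(L1) At each stage, the frequent points are $h$-separated and the rare points are $H$-separated. The anchor, the frequent set and the rare set are at mutual distance at least $1/4$. Their union satisfies the covering bound of Assumption 3.*

*(L2) For $j<J$ and $f\in\mathcal F_j$, there is $f'\in\mathcal F_{j+1}^\epsilon$ such that, for $i\le jk$ and $l\le k$,*
$$f'(x_0)=T_\epsilon f(x_0),\qquad f'(x_i^{j+1})=T_\epsilon f(x_i^j),\qquad f'(x_{jk+l}^{j+1})=T_\epsilon f(z_l^j).$$

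*(L3) For $f\in\mathcal F_J^\epsilon$ and $0<\lambda\le1/2$, the function $\lambda(f-f(x_0))/\epsilon$ agrees on $\mathcal X$ with a member of $\mathcal F_J$.*

The classes may be random, but the points are fixed.

**Lemma 18 (Accuracy on rare points forces memorization)** *Fix a layout, and put $m=n/(4M)$ and $v=\epsilon^2/(160J\delta^2)$. Suppose that*
$$m\epsilon^2\ge104J(1+\sigma^2).\tag{5}$$
*If for each $j<J$ some unweighted least-squares estimator over $\mathcal F_j$ has $\mathcal R\le2^{-13}\pi(v)\delta^2$, then*
$$\mathbb E\sup_{f\in\mathcal F_J^\epsilon}\sum_{i=1}^My_if(x_i^J)\ge\frac{M\epsilon}8.\tag{6}$$

**Proof of Lemma 18** We construct the samples of all stages on one probability space. Each observation $t$ receives a noise $\xi_t$ and an independent type. The type is $i$ with probability $1/(4M)$ for each $i\le M$. It is "rare $l$" with probability $v/k$ for each $l\le k$, and it is $0$ otherwise.

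At stage $j$, an observation of type $i$ with $1\le i\le jk$ is placed at $x_i^j$. One of type "rare $l$" is placed at $z_l^j$. All others are placed at $x_0$. The regression function of stage $j<J$ is
$$f_0(x)=\sum_{i\le jk}\epsilon y_i\,\varphi\Big(\frac{x-x_i^j}h\Big)+\sum_{l\le k}\delta y_{jk+l}\,\varphi\Big(\frac{x-z_l^j}H\Big),$$
and the target is (3) with $A$ equal to the rare set. By (L1), this problem satisfies Assumptions 1–3 for every choice of signs, and $f_0(x_0)=0$. At stage $J$ we omit the second sum and ignore the rare observations.

Define the gain of $f$ on observation $t$ by
$$g_t(f)=Y_t^2-(Y_t-f(X_t))^2=2Y_tf(X_t)-f(X_t)^2.$$
Let $G_j(f)$ be the total gain at stage $j$ on the observations that are not rare, and put
$$\Phi_j=\mathbb E\sup_{f\in\mathcal F_j^\epsilon}G_j(f).$$
Then $\Phi_0\ge0$. Fix $j<J$, and let $\widehat f$ be the given estimator, applied at stage $j$. We show that $\Phi_{j+1}\ge\Phi_j+km\epsilon^2/2$.

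*Step 1. The estimator is nearly optimal on the observations that are not rare.*

Let $\mathcal T$ be the set of rare observations. For any function $u$,
$$g_t(f_0+u)=g_t(f_0)+2\xi_tu(X_t)-u(X_t)^2.$$
Thus the gain of $\widehat f$ on $\mathcal T$ exceeds that of $f_0$ by at most $\Xi(\mathcal T)$. If $f\in\mathcal F_j^\epsilon$, then $|f-f_0|\le3\delta/2$ at the rare points. By (4) with $\lambda=1$, the gain of $f$ on $\mathcal T$ falls short of that of $f_0$ by at most $\Xi(\mathcal T)+5\delta^2|\mathcal T|$. Combining these facts with (1) gives
$$G_j(\widehat f)\ge\sup_{f\in\mathcal F_j^\epsilon}G_j(f)-2\Xi(\mathcal T)-5\delta^2|\mathcal T|-1.$$
Since $5nv\delta^2=km\epsilon^2/8$, we obtain
$$\mathbb EG_j(\widehat f)\ge\Phi_j-km\epsilon^2/8-2k\sigma^2-1.\tag{7}$$

*Step 2. Clipping costs little.*

Put $\bar f=T_\epsilon\widehat f$ and $u=\widehat f-\bar f$. At the anchor and the frequent points, $|f_0|\le\epsilon$, so $u(\bar f-f_0)\ge0$. Therefore
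$$g_t(\widehat f)-g_t(\bar f)=2\xi_tu-u^2-2u(\bar f-f_0)\le2\xi_tu-u^2,$$
where all functions are evaluated at $X_t$. By (4),
$$\mathbb EG_j(\bar f)\ge\mathbb EG_j(\widehat f)-(M+1)\sigma^2.\tag{8}$$

*Step 3. The rare labels become frequent labels.*

Let $f'\in\mathcal F_{j+1}^\epsilon$ be obtained from $\widehat f$ by (L2). The sums $G_j(\bar f)$ and $G_{j+1}(f')$ differ only on the set $\mathcal T'$ of observations of types $jk+1,\dots,jk+k$. At stage $j$ these observations lie at the anchor and have $Y_t=\xi_t$. By (4), their expected contribution to $G_j(\bar f)$ is at most $\sigma^2$.

Let $N_l$ be the number of observations of type $jk+l$. Let $e_l$ be the indicator that $|\widehat f(z_l^j)-\delta y_{jk+l}|>\delta/2$. The target gives each rare point mass at least $\pi(v)/k$, so the assumed risk bound implies
$$\frac1k\sum_l\mathbb Ee_l\le2^{-11}.$$
If $e_l=0$, then $\delta/2\ge\epsilon$ gives $f'(x_{jk+l}^{j+1})=\epsilon y_{jk+l}$. At stage $j+1$, the noiseless part $2f_0f'-f'^2$ of the gain at this point then equals $\epsilon^2$. In all cases it is at least $-3\epsilon^2$. Using (4) with $\lambda=1/8$, the contribution of $\mathcal T'$ to $G_{j+1}(f')$ is at least
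$$\epsilon^2\sum_lN_l\Big(\frac78-4e_l\Big)-8\,\Xi(\mathcal T'),$$
where $\Xi$ now refers to stage $j+1$.

By (5), $m\ge256$. Hence $\mathbb EN_l^2\le2m^2$, and the Cauchy–Schwarz inequality gives
$$4\sum_l\mathbb E[N_le_l]\le4km\sqrt{2\cdot2^{-11}}=\frac{km}8.$$
The expected contribution is thus at least $3km\epsilon^2/4-8k\sigma^2$. Together with (7), (8) and (5), this gives
$$\Phi_{j+1}\ge\Phi_j+\frac58km\epsilon^2-(M+10k+2)\sigma^2-1\ge\Phi_j+\frac12km\epsilon^2.$$

*Step 4. From gain to correlation.*

Summing over $j$ yields $\Phi_J\ge Mm\epsilon^2/2$. Now let $N_i$ be the number of observations of type $i$. For $f\in\mathcal F_J^\epsilon$,
$$G_J(f)\le2\epsilon\sum_iN_iy_if(x_i^J)+\Xi\le2\epsilon m\sum_iy_if(x_i^J)+2\epsilon^2\sum_i|N_i-m|+\Xi,$$
where $\mathbb E\,\Xi\le2M\sigma^2$. We have $\mathbb E|N_i-m|\le\sqrt m\le m/16$. By (5), each of the last two terms has expectation at most $Mm\epsilon^2/8$. This proves (6). ■

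### B.2 Memorization Forces Overfitting

**Lemma 19** *There is a constant $M_0$ with the following property. Let $M_0\le M\le n/2$, and let $x_0,x_1,\dots,x_M$ be distinct points that satisfy the covering bound of Assumption 3. Suppose that a fixed or random class $\mathcal F$ satisfies (L3) and (6) at these points. Then, for any weight profile, every least-squares estimator over $\mathcal F$ has $\mathcal R(\widehat f)\ge c\,\pi(M/n)$.*

**Proof of Lemma 19** Let $P_X$ give mass $1/n$ to each of $x_1,\dots,x_M$ and the remaining mass to $x_0$. Take $f_0=0$, and take the target (3) with $A=\{x_1,\dots,x_M\}$. The weight is a constant $w\ge1$ on $A$ and is at most one at $x_0$. After dividing (1) by $w$, the weight on $A$ is one, and both the weight at $x_0$ and the slack are at most one.

Let $N_i$ be the number of observations at $x_i$, and let $Z_i$ be the sum of their noises. Then
$$\mathbb EN_i=1,\qquad\mathbb EZ_i^2=\sigma^2,\qquad\mathbb E|Z_i|\ge0.79\,\sigma(1-e^{-1})\ge\sigma/3.$$
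The vector $(Z_i)$ has the law of $(y_i|Z_i|)$. Applying Jensen's inequality to the magnitudes and using (6), we obtain
$$\mathbb E\sup_{f\in\mathcal F^\epsilon}\sum_iZ_if(x_i)\ge\frac{\sigma M\epsilon}{24}.$$

Set $\lambda=\min\{1/2,\sigma/192\}$. For $f\in\mathcal F^\epsilon$, the competitor $\lambda(f-f(x_0))/\epsilon$ vanishes at $x_0$ and is bounded by $2\lambda$. Its total gain is at least
$$\frac{2\lambda}\epsilon\sum_iZ_if(x_i)-2\lambda\Big|\sum_iZ_i\Big|-4\lambda^2\sum_iN_i.$$
For large $M_0$, the expected supremum of this expression is at least
$$\frac{\lambda\sigma M}{12}-2\lambda\sigma\sqrt M-\frac{\lambda\sigma M}{48}\ge\frac{\lambda\sigma M}{24}.$$

The gain of $\widehat f$ is at most $2\sum_iZ_i\widehat f(x_i)$ plus its gain at $x_0$. By (4), the latter has expectation at most $\sigma^2$. Inequality (1) and the Cauchy–Schwarz inequality now give
$$2\sigma\sqrt M\Big(\mathbb E\sum_i\widehat f(x_i)^2\Big)^{1/2}\ge\frac{\lambda\sigma M}{24}-\sigma^2-1\ge\frac{\lambda\sigma M}{48}$$
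for large $M_0$. The risk is therefore at least $\pi(M/n)(\lambda/96)^2$. ■

**Lemma 20** *Let $R_*,K_*\ge1$ be real numbers with $R_*^{2\beta+2d}K_*^{2\beta+d}\le n$. There are positive integers $R\le R_*$ and $K$ with the following property. If $\mathcal F_0,\dots,\mathcal F_J$ have a layout with these parameters, then any unweighted least-squares estimators $\widehat f_j$ over $\mathcal F_j$ satisfy*
$$\max_j\mathcal R(\widehat f_j)\ge c\min\Big\{\min\{1,\Lambda R_*^{-2\beta-d}\}^\theta K_*^{-2\beta},\ \min\{1,\Lambda R_*^dK_*^d/n\}^\theta\Big\}.\tag{9}$$

**Proof of Lemma 20** Fix an integer $K_0$ with $K_0^d\ge M_0$. For a small constant $c_1$, take
$$R=\max\{1,\lfloor c_1R_*\rfloor\},\qquad K=\max\{K_0,\lfloor c_1K_*\rfloor\}.$$
Then $R\asymp R_*$ and $K\asymp K_*$. Condition (5) has the form $n\ge CR^{2\beta+2d}K^{2\beta+d}$. If $R=1$ and $K=K_0$, it holds for $n\ge n_0$. Otherwise one of the two floors is used, and it holds when $c_1$ is small enough. It also implies $M\le n/2$.

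Either some $\widehat f_j$ with $j<J$ has $\mathcal R(\widehat f_j)>2^{-13}\pi(v)\delta^2$, or Lemmas 18 and 19 give $\mathcal R(\widehat f_J)\ge c\,\pi(M/n)$. Since $v\asymp R^{-2\beta-d}$ and $\delta\asymp K^{-\beta}$, we obtain (9). ■

### B.3 Lower Bounds

**Proof of Theorem 6** We first show that the classes $\mathcal F_0=\dots=\mathcal F_J=\mathcal F$ have a layout for all $R$ and $K$.

Write $(u,s)$ for the point whose first $d$ coordinates are $u$, whose last coordinate is $s$, and whose other coordinates vanish. Enumerate $\{0,\dots,R-1\}^d$ as $\mathbf r_1,\dots,\mathbf r_J$ and $\{0,\dots,K-1\}^d$ as $\mathbf k_1,\dots,\mathbf k_k$. Put $u_{i,l}=(\mathbf k_l+\mathbf r_i/R)/(2K)$, and define
$$x_0=(\mathbf 1,0),\qquad x^j_{(i-1)k+l}=(u_{i,l},\,h^{j+1-i})\quad(i\le j),\qquad z_l^j=(u_{j+1,l},\,1).$$

The points $u_{i,l}$ lie in $[0,1/2]^d$. They are $1/(2RK)$-separated, and for fixed $i$ they are $1/(2K)$-separated. This gives the distances in (L1). At scales $r\ge h$, the last coordinate lies in $[0,h]\cup\{1\}$, so $2\lceil1/r\rceil^d\le2^{d+1}r^{-d}$ cubes cover each stage. At scales $r<h$, each stage has at most $M+1\le r^{-d}$ points. Thus (L1) holds.

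The map $(u,s)\mapsto(u,s/h)$ fixes the anchor. It sends the frequent points of stage $j+1$ to the frequent and rare points of stage $j$, in the required order. Hence (A1) and (A2) give (L2). Property (A2) also gives (L3) and shows that $0\in\mathcal F$.

Let $x=\Lambda^{2-a}/n$. Apply Lemma 20 with $K_*=1$ and $R_*^{2\beta+2d}=n$. Both entries of (9) equal $\min\{1,x\}^{\theta/(2-a)}$. This settles the case $x\ge1$.

If $x<1$, apply the lemma also with $R_*^{2\beta+d}=\Lambda$ and $K_*=x^{-\theta/(2\beta+\theta d)}$. This choice is permitted, since $R_*^{2\beta+2d}=\Lambda^{2-a}$ and $K_*^{2\beta+d}\le1/x$. Both entries of (9) now equal $x^{\kappa_{\rm w}}$. The larger of the two lower bounds is of order $x^{\kappa_{\rm u}}$. ■

**Proof of Corollary 9** Apply Theorem 6 with dimension $d-1$, and put $a'=2\beta/(2\beta+d-1)$. The risk is at least $c\min\{1,n^{-a'+\gamma a'(2-a')}\}$. If the minimum equals one, the claim follows from $\gamma<1$. Otherwise the ratio of this bound to $(\Lambda/n)^a$ has exponent
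$$\gamma\big[(a'-a)+a'(1-a')\big]-(a'-a).$$
This exponent is positive, because $\gamma\ge1/d$ and
$$a'(1-a')=\frac{2\beta(d-1)}{(2\beta+d-1)^2}>\frac{2\beta(d-1)}{(2\beta+d-1)(2\beta+d)}=(d-1)(a'-a).\qquad■$$

**Proof of Theorem 10**

*Step 1. A layout for depths that differ by at least three.*

Let $\mathcal F_j=\mathcal F_{W,L_j}$, where $L_{j+1}\ge L_j+3$. With $\mathbf r_i$ and $\mathbf k_l$ as above, put
$$x_0=\tfrac12\mathbf 1,\qquad x_{(i-1)k+l}=\frac{\mathbf r_i}{4R}+h\big(\mathbf k_l+\tfrac12\mathbf 1\big),\qquad z_l=\tfrac34\mathbf 1+H\big(\mathbf k_l+\tfrac12\mathbf 1\big).$$
Stage $j$ uses the first $jk$ frequent points and all the points $z_l$. Condition (L1) is immediate.

Block $j+1$ lies in the cube $\mathcal C=\mathbf r_{j+1}/(4R)+[0,1/(8R)]^d$. The affine map
$$A(x)=\tfrac34\mathbf 1+2R\Big(x-\frac{\mathbf r_{j+1}}{4R}\Big)$$
sends the points of this block to the points $z_l$. Let $\Delta(x)$ be the $\ell^1$ distance from $x$ to $\mathcal C$, which is a sum of $2d$ ReLU units. Define
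$$\Psi(x)=x+\phi\big(A(x)-x-\lambda\Delta(x)\mathbf 1\big).$$
On $\mathcal C$ we have $\Psi=A$. For large $\lambda$, the map $\Psi$ is the identity at all points of $\mathcal X$ whose distance from $\mathcal C$ is at least $h$. These include the anchor and the other blocks.

On $\mathcal X$, the map $\Psi$ is computed by two hidden layers of width at most $3d$. The truncation $T_\epsilon y=\phi(y+\epsilon)-\phi(y-\epsilon)-\epsilon$ takes one more layer. For $f=T_1\psi\in\mathcal F_j$, the function $T_\epsilon\psi\circ\Psi$ therefore verifies (L2). If $T_1\psi$ is bounded by $\epsilon<1$ on $\mathcal X$, then it equals $\psi$ there, which gives (L3).

*Step 2. Proof of (i).*

Take $R_*=\Gamma^{1/d}$ and $K_*=(n/(\Gamma\Lambda))^{\theta/(2\beta+\theta d)}$. Then
$$R_*^{2\beta+d}\le\Lambda,\qquad R_*^{2\beta+2d}\le\Gamma\Lambda,\qquad K_*^{2\beta+d}\le n/(\Gamma\Lambda).$$
Lemma 20 applies with $J\le\Gamma$, and both entries of (9) equal $(\Gamma\Lambda/n)^{\kappa_{\rm w}}$. Any $3J+1$ depths include $J+1$ whose consecutive differences are at least three. Hence at most $3J$ depths violate the bound.

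*Step 3. Lemma 18 for absolutely continuous designs.*

Let $\xi=0$. Replace the anchor and each frequent point by the uniform distribution on the cube of radius $h/4$ around it. Do the same for the rare points with radius $H/4$. The function $f_0$ is constant on each cube. The map $\Psi$ sends the cubes of block $j+1$ affinely onto the rare cubes, and it is the identity on the anchor cube and the other frequent cubes.

Every term $\Xi$ now vanishes, and Steps 1 and 2 of the proof of Lemma 18 are unchanged. In Step 3 of that proof, draw the stage-$(j+1)$ positions of the observations in $\mathcal T'$ independently of the stage-$j$ sample, and keep all other positions. Let $e_l\in[0,1]$ be the fraction of the $l$-th rare cube on which $|\widehat f-f_0|>\delta/2$. After averaging over the new positions, the same inequalities hold, since $e_l^2\le e_l$.

In Step 4, let $\tilde x_i$ be a uniformly chosen observation of type $i$. If there is none, let it be an independent uniform point of the corresponding cube. The sum of $f$ over the observations of type $i$ is $N_i$ times the conditional mean of $f(\tilde x_i)$. Jensen's inequality then gives (6) with the points $\tilde x_i$. These points are independent of the signs, so (6) holds for some fixed distinct points $\tilde x_1,\dots,\tilde x_M$.

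*Step 4. Proof of (ii).*

Suppose that $3J+2$ depths violate (ii) for a small constant $c$. Choose among them $L_0<\dots<L_J$ with differences at least three, and one further depth $L>L_J$. Step 3 gives (6) for $\mathcal F_J$ at the points $\tilde x_i$.

For $f\in\mathcal F_J^\epsilon$ we have $f+\epsilon=\int_{-\epsilon}^{\epsilon}\mathbb 1\{f>s\}\,ds$. Therefore
$$\mathbb E\sup_{f,s}\sum_iy_i\mathbb 1\{f(\tilde x_i)>s\}\ge M/16.$$
For a family of subsets of $M$ points with VC-dimension $N$, the left side is at most $C\sqrt{NM}$ (Wainwright, 2019, Example 5.24). So the sets $\{f>s\}$ shatter $N\ge cM$ of the points. We have $N\ge2$ if $M_0$ was chosen large enough.

Only finitely many networks $\psi$ are needed for the shattering. After raising each threshold slightly, continuity gives small disjoint cubes around the $N$ points on which the signs of all the functions $\psi-s$ are constant and nonzero. For every union of these cubes, a function $T_1(\lambda\phi(\psi-s))\in\mathcal F_{W,L}$ with large $\lambda$ equals one on that union and zero on the remaining cubes.

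Let $P_X$ be uniform within each cube. Give mass $1/n$ to each of $N-1$ cubes and the remaining mass to the last one. Take $f_0=0$, and take the target (3) with $A$ equal to the union of the $N-1$ cubes. Let $\widehat f$ equal one on those cubes of $A$ that contain no observation, and zero on the other cubes. It has zero training loss, and its risk is at least
$$\pi\Big(\frac{N-1}n\Big)\Big(1-\frac1n\Big)^n\ge c\,\pi(M/n).$$
By the calculation in Step 2, this contradicts the choice of $L$. ■

### B.4 Upper Bound

**Proof of Theorem 7** The risk is at most $4$, so we may assume that $x=\Lambda^{2-a}/n\le1$. Let $b=\min\{a,\theta\}$, and put
$$S_0=\big\lceil(\Lambda x^{-\kappa_{\rm u}/b})^{1-a}\big\rceil,\qquad\mu=S_0^{-1/(1-a)},\qquad\eta_0=(4C_1/S_0)^{\beta/d},\qquad\mathcal E=S_0\log^4n.$$
By (2),
$$(\Lambda\mu)^b\le x^{\kappa_{\rm u}},\qquad(\Lambda S_0/n)^\theta\le2x^{\kappa_{\rm u}}.\tag{10}$$
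Since $\kappa_{\rm u}\le b$, we have $S_0\le2n^{1-a}$, and hence $\eta_0\ge1/n$. If $\eta_0>1$, then $S_0$ is bounded, and (10) shows that the claim is trivial. Assume that $\eta_0\le1$.

*Step 1. Additional size has little average value.*

Let $\widehat L(f)=n^{-1}\sum_t(Y_t-f(X_t))^2$ and $\ell(S)=\inf_{f\in\mathcal M_S}\widehat L(f)$. The function $\ell$ is nonincreasing. Lemma 15 gives $\mathbb E\ell(S_0)\le\sigma^2+\eta_0^2$. Lemmas 14 and 16, applied to the functions $f-f_0$, give $\mathbb E\ell(3S_0)\ge\sigma^2-C\mathcal E/n$.

Let $1\le S'\le S_0$. In the sum of $\ell(S)-\ell(S+S')$ over $S_0\le S<2S_0$, each unit decrement of $\ell$ between $S_0$ and $3S_0$ is counted at most $S'$ times. For uniform $S$, it follows that
$$\mathbb E[\ell(S)-\ell(S+S')]\le\frac{S'}{S_0}\Big(\eta_0^2+\frac{C\mathcal E}n\Big).\tag{11}$$

*Step 2. Large errors can be repaired by a small network.*

Fix $\eta\in[\eta_0,1]$, and let $g$ be the formula of Lemma 15. For $f\in\mathcal M_S$, put
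$$\tilde f=\max\{g-\eta,\min\{f,g+\eta\}\},\qquad u_f=f-\tilde f.$$
On the support of $P_X$, the value $\tilde f$ lies between $f$ and $f_0$. There it agrees with a member of $\mathcal M_{S+S'}$, where $S'$ is twice the size of $g$ plus two. We have $S'\le4C_1\eta^{-d/\beta}\le S_0$.

Since $u_f(\tilde f-f_0)\ge0$ on the support,
$$\frac1n\sum_t\big(u_{\widehat f}(X_t)^2-2\xi_tu_{\widehat f}(X_t)\big)\le\widehat L(\widehat f)-\widehat L\big(\widehat f-u_{\widehat f}\big)\le\ell(S)-\ell(S+S')+\frac1n.$$
The map $f\mapsto u_f$ is pointwise $1$-Lipschitz. We may therefore apply Lemmas 14 and 16 to $\{u_f:f\in\mathcal M_{2S_0}\}$. Together with (11), this yields
$$\mathbb E\|u_{\widehat f}\|^2_{L^2(P_X)}\le C\big(\mu\eta^{-d/\beta}+\mathcal E/n\big).$$
Let $A_\eta=\{|\widehat f-f_0|>3\eta\}$. On this set, within the support, $|u_{\widehat f}|>\eta$. Since $2+d/\beta=2/a$, Markov's inequality gives
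$$\mathbb EP_X(A_\eta)\le C\big(\mu\eta^{-2/a}+\mathcal E\eta^{-2}/n\big).$$

*Step 3. Transfer to the target.*

By Hölder's inequality, $Q_X(A)\le\min\{1,\Lambda P_X(A)\}^\theta$ for every measurable set $A$. Jensen's inequality and the relations $b\le\theta$, $b\le a$ and $\eta\le1$ then give
$$\eta^2\,\mathbb EQ_X(A_\eta)\le C\eta^2(\Lambda\mu\eta^{-2/a})^b+C\eta^{2-2\theta}(\Lambda\mathcal E/n)^\theta\le C(\Lambda\mu)^b+C(\Lambda\mathcal E/n)^\theta.$$
The risk is at most $9\eta_0^2+36\sum_\eta\eta^2\,\mathbb EQ_X(A_\eta)$, where the sum runs over the $O(\log n)$ values $\eta=2^i\eta_0\le1$, $i\ge0$. Finally, $\eta_0^2\le C\mu^a\le C(\Lambda\mu)^b$. The result follows from (10). ■

## Appendix C. Error Analysis for Reweighted Estimators

**Proof of Theorem 12**

*Step 1. Lower bound.*

Let $K_*=\max\{1,n/\Lambda\}^{\theta/(2\beta+\theta d)}$, $K=\max\{K_0,\lfloor K_*\rfloor\}$ and $R=1$. Then $M_0\le M=K^d\le n/2$. Take the anchor and the $M$ frequent points from the proof of Theorem 10, placed in the face $[0,1]^d\times\{0\}^{D-d}$. Property (A2) implies (L3). If (6) holds at these points, Lemma 19 gives $\mathcal R(\widehat f)\ge c\,\pi(M/n)$.

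Suppose that (6) fails. Let $P_X=Q_X$ be uniform on the $M$ points, and let $f_0=\sum_i\epsilon y_i\varphi((x-x_i)/h)$. By (A2), $T_\epsilon\widehat f\in\mathcal F^\epsilon$. Averaging over the signs gives
$$\mathbb E\|\widehat f-f_0\|^2_{L^2(Q_X)}\ge\mathbb E\|T_\epsilon\widehat f-f_0\|^2_{L^2(Q_X)}\ge\epsilon^2-\frac{2\epsilon}M\,\mathbb E\sup_{f\in\mathcal F^\epsilon}\sum_iy_if(x_i)\ge\frac34\epsilon^2.$$
Both $\pi(M/n)$ and $\epsilon^2\asymp K^{-2\beta}$ are at least $c\min\{1,\Lambda/n\}^{\kappa_{\rm w}}$.

*Step 2. Upper bound.*

We may assume that $\Lambda\le n$. Put
$$z=(\Lambda/n)^{\kappa_{\rm w}/\theta},\qquad S_0=\lceil zn/\Lambda\rceil,\qquad\tau=\Lambda z^{-1/q},\qquad w=\min\{\varrho,\tau\}.$$
By (2), $zn/\Lambda=(n/\Lambda)^{\kappa_{\rm w}d/(2\beta)}$. Hence $S_0\le2n^{1-a}$ and $S_0^{-2\beta/d}\le z^\theta$. As in the proof of Theorem 7, either the claim is trivial or Lemma 15 provides $g\in\mathcal M_{S_0}$ with $|g-f_0|^2\le Cz^\theta$ on the support.

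Apply Lemmas 14 and 16 to the functions $\sqrt{w/\tau}\,(f-f_0)$, with $\zeta_t=\sqrt{w(X_t)/\tau}\,\xi_t$. Comparing $\widehat f$ with $g$ in (1), and using $\int w\,dP_X\le1$, we obtain
$$\mathbb E\int w(\widehat f-f_0)^2dP_X\le C\Big(z^\theta+\frac{\tau S_0\log^4n}n\Big)\le Cz^\theta\log^4n.$$
The risk exceeds the left side by at most $4Q_X(\varrho>\tau)$. This probability vanishes when $q=\infty$. Otherwise it is at most $\tau^{1-q}\Lambda^{q-1}=z^\theta$. Since $z^\theta=(\Lambda/n)^{\kappa_{\rm w}}$, the proof is complete. ■

## References

Philip Amortila, Tongyi Cao, and Akshay Krishnamurthy. Mitigating Covariate Shift in Misspecified Regression with Applications to Reinforcement Learning. arXiv:2401.12216, 2024.

Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Peter L. Bartlett, Nick Harvey, Christopher Liaw, and Abbas Mehrabian. Nearly-Tight VC-Dimension and Pseudodimension Bounds for Piecewise Linear Neural Networks. *Journal of Machine Learning Research*, 20, 2019.

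Jarosław Błasiok, Parikshit Gopalan, Lunjia Hu, Adam Tauman Kalai, and Preetum Nakkiran. Loss Minimization Yields Multicalibration for Large Neural Networks. arXiv:2304.09424, 2023.

Corinna Cortes, Yishay Mansour, and Mehryar Mohri. Learning Bounds for Importance Weighting. In *Advances in Neural Information Processing Systems*, volume 23, 2010.

Chenguang Duan, Yuling Jiao, Lican Kang, Xiliang Lu, and Jerry Zhijian Yang. On Convergence Rates of Deep Nonparametric Regression under Covariate Shift. Manuscript.

Xingdong Feng, Xin He, Yuling Jiao, Lican Kang, and Caixing Wang. Deep Nonparametric Quantile Regression under Covariate Shift. *Journal of Machine Learning Research*, 25(385):1–50, 2024.

Yuling Jiao, Guohao Shen, Yuanyuan Lin, and Jian Huang. Deep Nonparametric Regression on Approximate Manifolds: Nonasymptotic Error Bounds with Polynomial Prefactors. *The Annals of Statistics*, 51(2):691–716, 2023.

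William Kengne and Ehud Mossa Ockegna. Adaptive Deep Nonparametric Regression from Dependent Data under Covariate Shift. arXiv:2607.20309, 2026.

Michael Kohler and Sophie Langer. On the Rate of Convergence of Fully Connected Deep Neural Network Regression Estimates. *The Annals of Statistics*, 49(4):2231–2249, 2021.

Samory Kpotufe and Guillaume Martinet. Marginal Singularity and the Benefits of Labels in Covariate-Shift. *The Annals of Statistics*, 49(6), 2021.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with Square Loss: Localization through Offset Rademacher Complexity. In *Conference on Learning Theory*, pages 1260–1285, 2015.

Jianfeng Lu, Zuowei Shen, Haizhao Yang, and Shijun Zhang. Deep Network Approximation for Smooth Functions. *SIAM Journal on Mathematical Analysis*, 53(5):5465–5506, 2021.

Cong Ma, Reese Pathak, and Martin J. Wainwright. Optimally Tackling Covariate Shift in RKHS-based Nonparametric Regression. *The Annals of Statistics*, 51(2):738–761, 2023.

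Ryumei Nakada and Masaaki Imaizumi. Adaptive Approximation and Generalization of Deep Neural Network with Intrinsic Dimensionality. *Journal of Machine Learning Research*, 21(174):1–38, 2020.

Reese Pathak, Cong Ma, and Martin J. Wainwright. A New Similarity Measure for Covariate Shift with Applications to Nonparametric Regression. In *International Conference on Machine Learning*, pages 17517–17530, 2022.

Johannes Schmidt-Hieber. Nonparametric Regression using Deep Neural Networks with ReLU Activation Function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

Johannes Schmidt-Hieber and Petr Zamolodtchikov. Local Convergence Rates of the Nonparametric Least Squares Estimator with Applications to Transfer Learning. *Bernoulli*, 30(3), 2024.

Hidetoshi Shimodaira. Improving Predictive Inference under Covariate Shift by Weighting the Log-Likelihood Function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

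Martin J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Chenghao Xu, Haotian Xu, Shivam Kumar, and Daren Wang. Optimal Neural Estimation for High-Dimensional Nonparametric Regression under Multisource Covariate Shift. arXiv:2610.40331, 2026.

Kakei Yamamoto and Martin J. Wainwright. TILT: Target-Induced Loss Tilting under Covariate Shift. arXiv:2605.14280, 2026.
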